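# The Exact Quota for Proportional Representation When Voters Rank Only ℓ Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee is proportional if every large enough group of like-minded voters obtains its share of the seats. We determine how proportional a committee of size $k$ can be made when each of $n$ voters, sampled independently from an arbitrary population, ranks only $\ell$ of the $m$ candidates. The algorithm chooses these candidates, possibly adaptively.

For proportionality for solid coalitions we find, for all $k<m$ and $\ell\ge2$, the exact threshold above which a quota can be guaranteed with arbitrarily small failure probability. It is the value of a linear program over positional scoring functions. It does not depend on $m$, equals the Droop quota when $\ell>k$, and tends to $1/\lfloor(\ell+1)^2/4\rfloor$ as $k$ grows.

When $n$ exceeds a fixed polynomial in $m$, we also obtain trade-offs that are tight up to constant factors. Meeting the Hare quota with probability $2/3$ takes ballots of length $\Theta(\sqrt{k\log k}+k\log k/\log n)$. For $m\ge 2k$, the best guarantee on the expected largest share of voters who prefer one outsider to the whole committee is $\Theta(1/k+1/\ell^2+1/(\ell\log n))$. Thus, with sufficiently many voters, ballots can be far shorter than the committee.

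## 1 Introduction

Many elections select a committee, for example a council, a shortlist, or a slate of statements summarizing a public debate. Such a committee should represent minorities. If voters submit complete rankings, the single transferable vote gives a cohesive group one seat for each quota of voters it contains, and the quota can be any fraction above $1/(k+1)$. With hundreds of candidates, however, complete rankings are not available.

Bentert and Skowron [4] asked how much is lost when each voter ranks only $\ell$ candidates. They compared random subsets with top-$\ell$ ballots, and identified a class $\mathit{Sep}_\ell$ of scoring functions that random subsets estimate without bias. Their results concern a single winner. For committees the question becomes: *how small a minority can still be guaranteed representation?*

There are two reasons for pessimism. First-place votes cannot be counted exactly unless $\ell=m$ [15]. Moreover, if $\ell\le k$, no voter ever compares an outsider with the whole committee. We show that strong guarantees are nevertheless possible, and that $\mathit{Sep}_\ell$ determines the optimal quota exactly.

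### Our Contribution

We study proportionality for solid coalitions (PSC) and local stability. Write $\theta_\ell=1/\lfloor(\ell+1)^2/4\rfloor$.

1. **The exact quota (Theorem 5).** Let $Q(k,\ell)$ be the smallest average of a nonnegative scoring function in $\mathit{Sep}_\ell$ on $k+1$ positions that gives one point to the first position. For fixed $k$ and $\ell$, each quota above $Q(k,\ell)$ can be met with probability $1-\delta$ using $O(m\log(m/\delta))$ voters. For any other quota, every algorithm fails with probability at least $1/(k+1)$ on some profile, however many voters it asks.

2. **The ballot length needed for PSC (Theorem 6).** Let $2^{-k}\le\varepsilon\le1/3$, and let $n$ exceed a fixed polynomial in $m/\varepsilon$. The shortest ballots with which the quota $(1+\varepsilon)/(k+1)$ can be met with probability $2/3$ have length
$$\Theta\left(\sqrt{k\log(1/\varepsilon)}+\frac{k\log(1/\varepsilon)}{\log n}\right).$$

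3. **Local stability (Theorems 9 and 12).** The *domination* of a committee is the largest share of voters who prefer one outsider to all its members. For fixed $\ell$ and unlimited voters, the optimal expected domination tends to exactly $\theta_\ell$ as $k$ and $m/k$ grow. For $m\ge2k$ and $n$ above a fixed polynomial in $m$, it is
$$\Theta\left(\frac1k+\frac1{\ell^2}+\frac1{\ell\log n}\right).$$

4. **Truncated ballots (Proposition 13).** With top-$\ell$ ballots, both the quota attainable with arbitrarily small failure probability and the optimal expected domination tend to $1$ as $m$ grows, for fixed $k$ and $\ell$.

### Related Work

Halpern, Hossain and Tucker-Foltz [15] proved that $\mathit{Sep}_\ell$ contains all scoring rules computable from rankings of $\ell$-element sets. Our lower bounds follow their idea of hiding a candidate in a profile that looks uniform. Ouaguenouni et al. [21] relate the size of the queried sets to the moments of a candidate's position. Neither paper studies committees.

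For approval ballots, Halpern et al. [16] find representative committees using adaptive queries of size greater than $k$. They also achieve justified representation with exact queries of size at least $2k/3$. Kehne [19] studies how many sampled ballots proportionality requires.

PSC is due to Dummett [12]. Local stability [2] is closely related to Condorcet winning sets [13]. With complete rankings, Jiang, Munagala and Wang [18] obtain domination $O(1/k)$ by iteratively rounding the stable lotteries of Cheng et al. [10]. Charikar et al. [8, 9] analyze samples from lotteries through a candidate's rank within the lottery, as we do. The upper bound $1/2+o(1)$ for $\ell=2$ is implicit in [9].

The closest work is by Haghtalab et al. [14], who implement iterated rounding with polynomially many voters and $O(k\log m)$ pairwise comparisons per voter, for constant accuracy and confidence. Under the assumptions of Theorem 12, we show that $\Theta(\sqrt k+k/\log n)$ comparisons per voter are necessary and sufficient for expected domination $O(1/k)$. We do not optimize the constant in the latter bound.

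The square roots come from polynomial approximation, as in approximate inclusion–exclusion [20]. Lemma 4 adapts a known product construction [6, 22], and the diagonalization in Lemma 1 is classical (see, e.g., [11]). Using blocks to trade degree against coefficient size is also known (see, e.g., [5]). Our elimination step resembles Phragmén's load balancing [17]. Preserving PSC through successive deletions is the idea behind reverse sequential rules [3].

## 2 Preliminaries

Let $C$ be a set of $m$ candidates, and let $1\le k<m$ and $2\le\ell\le m$. We write $[t]=\{1,\dots,t\}$, and $\mathbf 1[\cdot]$ for an indicator. For a ranking $\sigma$, let $\mathrm{pos}_\sigma(c)$ be the position of $c$, with $1$ the best, and let $\sigma|B$ be the restriction of $\sigma$ to $B\subseteq C$. A *profile* is a probability distribution over rankings. The uniform profile is denoted by IC (impartial culture).

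**Definition 1.** An *$(\ell,n)$-algorithm* meets at most $n$ voters drawn independently from the profile. It asks each of them to rank at most $\ell$ candidates, chosen using earlier answers and random coins. It then returns a committee $W$ of $k$ candidates.

For a nonempty $S\subseteq C$, let $\mathrm{sol}(S)$ be the probability that a voter ranks all members of $S$ above all other candidates.

**Definition 2.** For $q>0$, a committee $W$ satisfies *$q$-PSC* if for every nonempty $S\subseteq C$,
$$|W\cap S|\ge\min\big(|S|,\lfloor \mathrm{sol}(S)/q\rfloor\big).$$

The Hare quota is $q=1/k$. Droop proportionality requires $q$-PSC for all $q>1/(k+1)$.

**Definition 3.** The *domination* of $W$ is
$$\mathrm{dom}(W)=\max_{a\notin W}\ \mathrm P_\sigma(a\succ_\sigma c\text{ for all }c\in W).$$

A committee is *locally stable* for quota $q$ if $\mathrm{dom}(W)<q$. For $q=1/2$ it is called a *Condorcet winning set*. Adding members harms neither PSC nor stability, so our algorithms may return fewer than $k$ candidates.

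We use the following known results.

- **(F1) Quadrature** [1, 25.4.31–32]. The $r$-node Radau rule for $\int_0^1$ has positive weights, is exact up to degree $2r-2$, and has a node at $0$ with weight $1/r^2$. The $r$-node Lobatto rule has positive weights, is exact up to degree $2r-3$, and has nodes at $0$ and $1$, each with weight $1/(r(r-1))$. All other nodes lie in $(0,1)$.
- **(F2) Approximate degree** [6, 22]. There is $\beta_1>0$ such that, for $2^{-k}\le\varepsilon\le1/3$, every real polynomial within $\varepsilon$ of the OR function on $\{0,1\}^k$ has degree at least $\beta_1\sqrt{k\ln(1/\varepsilon)}$.
- **(F3) Hedge** [7, Theorem 2.2]. Given gain vectors $u_1,\dots,u_N\in[-A,A]^C$ online, the Hedge algorithm chooses each distribution $p_i$ before seeing $u_i$, and ensures $\max_a\sum_i u_i(a)\le\sum_i\langle p_i,u_i\rangle+A\sqrt{2N\ln m}$.
- **(F4) Azuma–Hoeffding.** A sum of $N$ martingale differences, each conditionally confined to an interval of length $2A$, exceeds $x>0$ with probability at most $\exp(-x^2/(2NA^2))$.

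Finally, $T_r$ denotes the Chebyshev polynomial of degree $r$. It satisfies $|T_r|\le1$ on $[-1,1]$, and $T_r(1+x)\ge1+r^2x$ for $x\ge0$.

## 3 Randomized Approach

We first establish what rankings of subsets reveal about positions, and then treat the two notions of proportionality.

### 3.1 Scoring Functions

Consider $M\ge\ell$ candidates. A voter ranks $c$ together with $\ell-1$ uniformly random other candidates, and $c$ receives $\alpha_i$ points if it comes $i$-th. As shown in [4], if $c$ has position $p$ in her full ranking, its expected score is
$$\lambda_\alpha(p)=\binom{M-1}{\ell-1}^{-1}\sum_{i=1}^{\ell}\alpha_i\binom{p-1}{i-1}\binom{M-p}{\ell-i}.$$
These functions form the class $\mathit{Sep}_\ell$.

Draw $\sigma$ from IC, fix an $\ell$-element set $B\ni c$, and put $P=\mathrm{pos}_\sigma(c)$ and $I=\mathrm{pos}_{\sigma|B}(c)$. Both are uniformly distributed. The map $H\alpha=\lambda_\alpha$ equals $\mathrm E[\alpha_I\mid P]$, and its adjoint is $H^*h=\mathrm E[h(P)\mid I]$. Here and below, inner products and norms are those of $L^2$ under the uniform probability measure. Define
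$$s_d=\left(\prod_{i=1}^d\frac{(\ell-i)(M+i)}{(\ell+i)(M-i)}\right)^{1/2}\quad\text{for }d<\ell,\qquad s_d=0\quad\text{for }d\ge\ell.$$

**Lemma 1.** *The class $\mathit{Sep}_\ell$ consists of the polynomials of degree less than $\ell$. Moreover:*

- *(a) If $\deg\lambda\le d<\ell$, then $\lambda=\lambda_\alpha$ for some $\alpha$ with $\|\alpha\|\le\|\lambda\|/s_d$.*
- *(b) If $h$ is orthogonal to all polynomials of degree less than $d$, then $\|H^*h\|\le s_d\|h\|$.*
- *(c) If $d\le\ell/2$, then $s_d\ge e^{-2d^2/\ell}$. If $M\ge2\ell$, then $s_d\le e^{-d^2/(4\ell)}$.*

*Proof.* Let $j<\ell$. Counting the $j$-element subsets of $B$ ranked above $c$ gives
$$\mathrm E\left[\binom{I-1}{j}\,\middle|\,P\right]=\binom{P-1}{j}\prod_{i=1}^j\frac{\ell-i}{M-i}.$$
In the other direction, build $\sigma$ from $\sigma|B$ by inserting the remaining candidates at uniformly random places. If $c$ has position $p$ among $r$ candidates, the next insertion increases $p$ with probability $p/(r+1)$. In expectation, this multiplies $p^{(j)}=p(p+1)\cdots(p+j-1)$ by $(r+1+j)/(r+1)$. Hence
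$$\mathrm E[P^{(j)}\mid I]=I^{(j)}\prod_{i=1}^j\frac{M+i}{\ell+i}.$$
So both $H$ and $H^*$ preserve degrees below $\ell$, and they multiply leading coefficients by the displayed products.

Let $(u_j)$ and $(v_j)$ be the orthonormal polynomials on $[\ell]$ and $[M]$, with positive leading coefficients. For $i<j<\ell$ we have $\langle Hu_j,v_i\rangle=\langle u_j,H^*v_i\rangle=0$. Thus $Hu_j=\tau v_j$, and similarly $H^*v_j=\tau u_j$, where $\tau=\langle Hu_j,v_j\rangle>0$. Comparing leading coefficients in $H^*Hu_j=\tau^2u_j$ gives $\tau=s_j$.

This identifies the range of $H$ and implies $H^*v_j=0$ for $j\ge\ell$. Since $s_j$ is nonincreasing, (a) and (b) follow.

For $d\le\ell/2$ we have $s_d^{-2}\le\prod_{i\le d}(1+4i/\ell)\le e^{4d^2/\ell}$. Finally, $\ln\frac{1+x}{1-x}$ has derivative at least $2$ on $[0,1)$. So for $M\ge2\ell$,
$$s_d^2\le\exp\Big(-\sum_{i\le d}2i\big(\tfrac1\ell-\tfrac1M\big)\Big)\le e^{-d^2/(2\ell)}.\qquad\square$$

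The next lemma is the basis of our lower bounds.

**Lemma 2.** *Let $h:[M]\to\mathbb R$ be orthogonal to all polynomials of degree less than $d$, where $d\ge1$. Let $Z$ be a subset of the $M$ candidates such that*
$$\rho(\sigma)=1+\sum_{c\in Z}h(\mathrm{pos}_\sigma(c))$$
*is nonnegative. Then $\rho$ is the density, relative to IC, of a profile $D_{Z,h}$. For every $(\ell,n)$-algorithm and every set $\mathcal E$ of outputs,*
$$\mathrm P_{D_{Z,h}}(\mathcal E)\ge\mathrm P_{\rm IC}(\mathcal E)-n\ell s_d\|h\|.$$

*Proof.* Since $h$ has mean zero, $\rho$ has mean one. Fix a set $B$ of $\ell$ candidates; smaller ballots can be padded. Under IC, the position of a candidate outside $B$ is independent of $\sigma|B$. Therefore $\sigma|B$ has density
$$1+\sum_{c\in Z\cap B}(H^*h)(\mathrm{pos}_{\sigma|B}(c)).$$
The positions in this sum are distinct, so the density is at least $1-\sum_i|H^*h(i)|\ge1-\eta$, where $\eta=\ell s_d\|h\|$. We may assume $\eta<1$. Each answer then has at least $1-\eta$ times its probability under IC. Each complete execution consequently has at least $(1-\eta)^n\ge1-n\eta$ times its probability under IC. $\square$

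The lemma remains true if additional candidates are placed at the bottom of every ranking in a fixed order. It also holds if each voter is questioned interactively about at most $\ell$ candidates. Indeed, each possible transcript of such an interview is an event determined by a single restriction $\sigma|B$.

We now define the central quantity. For $k\ge1$ and any $\ell\ge2$, let
$$Q(k,\ell)=\min\left\{\frac1{k+1}\sum_{p=1}^{k+1}\lambda(p)\ :\ \deg\lambda<\ell,\ \ \lambda(1)=1,\ \ \lambda\ge0\text{ on }[k+1]\right\}.$$

**Lemma 3.**

- *(a) There is a distribution $\nu$ on $[k+1]$ with $\nu(1)=Q(k,\ell)$ such that $(k+1)\nu-1$ is orthogonal to all polynomials of degree less than $\ell$.*
- *(b) There is a polynomial $f$ of degree $\ell-1$ with $f(0)=1$, $\int_0^1f=\theta_\ell$, and $\max(0,1-2\ell^2y)\le f(y)\le1$ on $[0,1]$.*
- *(c) $Q(k,\ell)\ge\theta_\ell$, and $\lim_{k\to\infty}Q(k,\ell)=\theta_\ell$.*

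*Proof.* (a) Maximize $\nu(1)$ over $\nu\ge0$ whose moments of orders $0,\dots,\ell-1$ are those of the uniform distribution. The dual program minimizes the average of a polynomial $\lambda$ of degree less than $\ell$, subject to $\lambda(p)\ge\mathbf 1[p=1]$. By scaling, its value is $Q(k,\ell)$.

(b) Use the Radau rule if $\ell=2r-1$, and the Lobatto rule if $\ell=2r-2$. Either rule is exact up to degree $\ell-1$ and has weight $\theta_\ell$ at $0$. Let $f(y)=\prod_i(1-y/y_i)^2$ over the interior nodes $y_i$, multiplied by $1-y$ in the Lobatto case. Then $f\ge0$ on $[0,1]$, and exactness gives $\int_0^1 f=\theta_\ell$.

Rescale the rule to $[y,1]$ and to $[0,y]$, in both cases mapping $0$ to $y$. This gives $\int_y^1f\ge(1-y)\theta_\ell f(y)$ and $\int_0^yf\ge y\theta_\ell f(y)$. Adding the two shows $f(y)\le1$. Markov's inequality for polynomials now gives $|f'|\le2\ell^2$ on $[0,1]$.

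(c) Let $Y$ be distributed according to the quadrature weights. If $\deg\lambda<\ell$, then $\mathrm E\lambda(1+\mathrm{Bin}(k,y))$ is a polynomial in $y$ of degree less than $\ell$. For uniform $y$, the variable $1+\mathrm{Bin}(k,y)$ is uniform on $[k+1]$. So the average of any feasible $\lambda$ equals $\mathrm E\lambda(1+\mathrm{Bin}(k,Y))$, which is at least $\mathrm P(Y=0)=\theta_\ell$. Conversely, $\lambda(p)=f((p-1)/k)$ is feasible, and its average tends to $\theta_\ell$. $\square$

**Lemma 4.** *For integers $M,s\ge2$ there is a polynomial $G$ of degree at most $2\pi\sqrt{Ms}$ such that $G(0)=1$, $0\le G\le1$ on the interval $[0,M]$, and $\sum_{x=1}^MG(x)\le4^{-s}$.*

*Proof.* The polynomial $F_t(y)=(1-T_t(1-2y))/(2t^2y)$ has degree $t-1$ and satisfies
$$F_t(\sin^2\vartheta)=\frac{\sin^2(t\vartheta)}{t^2\sin^2\vartheta}.$$
Hence $F_t(0)=1$, and $0\le F_t(y)\le\min(1,1/(t^2y))$ on $(0,1]$.

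For $1\le i\le\min(s,M)$, put $t_i=\lceil\pi\sqrt{M/i}\,\rceil$ and $y_i=\sin^2(\pi/t_i)$. Then $4/t_i^2\le y_i\le i/M$. The polynomial $G_i(x)=F_{t_i}(y_ix/i)$ therefore vanishes at $i$, and lies between $0$ and $\min(1,i/(4x))$ on $(0,M]$.

Let $G=\prod_iG_i$. Its degree is at most $\sum_{i\le s}\pi\sqrt{M/i}\le2\pi\sqrt{Ms}$. If $s\ge M$, the sum in the statement is zero. Otherwise it is at most
$$\sum_{x>s}\frac{s!}{(4x)^s}\le4^{-s}\sum_{x>s}\frac2{x^2}\le4^{-s}.\qquad\square$$

### 3.2 Proportionality for Solid Coalitions

Let $M=k+1$ and assume for now that $\ell\le M$. Our algorithm takes a vector $\alpha\in[-A,A]^\ell$ such that $\lambda=\lambda_\alpha$ is nonnegative on $[M]$ and $\lambda(1)=1$. Let $\mu$ be the average of $\lambda$. For parameters $\gamma,\delta\in(0,1)$, put
$$N=\lceil2A^2\gamma^{-2}\ln(2m^2/\delta)\rceil.$$

The algorithm admits candidates one at a time. Whenever it holds $k+1$ of them, they collect points. A candidate with enough points is safe and stops competing. The algorithm then discards a candidate who never became safe.

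> **Algorithm 1.** Start with any set $W$ of $k$ candidates. For each of the other $m-k$ candidates $a$ in turn:
>
> 1. Set $X=W\cup\{a\}$ and $R=X$. Give each member of $X$ load $0$.
> 2. Repeat for $N$ rounds:
>    - For each $c\in R$, ask a new voter to rank $c$ and $\ell-1$ uniformly random other members of $X$. Move the members of $X\setminus R$ to the bottom of her ballot. If $c$ is now $i$-th, add $\alpha_i$ to its load.
>    - At the end of the round, remove from $R$ all candidates with load at least $(\mu+2\gamma)N$.
> 3. Pick any $e\in R$, or any $e\in X$ if $R$ is empty. Set $W=X\setminus\{e\}$.
>
> Return $W$.

**Theorem 5.** *Let $1\le k<m$ and $2\le\ell\le m$.*

- *(a) If $q>Q(k,\ell)$, then for every $\delta\in(0,1)$ some $(\ell,n)$-algorithm with $n=O_{k,\ell,q}(m\log(m/\delta))$ satisfies $q$-PSC with probability at least $1-\delta$ on every profile.*
- *(b) If $q\le Q(k,\ell)$, then for every $n$, every $(\ell,n)$-algorithm violates $q$-PSC with probability at least $1/(k+1)$ on some profile.*

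*Proof.* We first show that Algorithm 1 satisfies $q$-PSC with probability at least $1-\delta$ whenever $q\ge\mu+4\gamma$.

Fix one iteration. In a round with current set $R$, the conditional expectation of the increment of $c\in R$ is $\mathrm E_\sigma\lambda(\mathrm{pos}_{\sigma|R}(c))$. Let $L(c)$ be the sum of these expectations over the rounds in which $c\in R$. By (F4), the final load of $c$ differs from $L(c)$ by more than $\gamma N$ with probability at most $\delta/m^2$. So with probability at least $1-\delta$, no such deviation occurs in any iteration. Assume this.

The members of $R$ occupy distinct positions and $\lambda\ge0$, so
$$\sum_{c\in X}L(c)\le N\sum_{p=1}^M\lambda(p)=NM\mu.$$
Some candidate therefore ends with load at most $(\mu+\gamma)N$. Loads do not change after removal from $R$, so this candidate was never removed. Thus $R$ is nonempty at the end, and the discarded candidate $e$ belongs to $R$ in every round.

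No load exceeds $(\mu+2\gamma)N+A$. Since $A\ge\alpha_1=1$, our choice of $N$ gives $A<\gamma N$. Hence $L(c)<qN$ for every $c\in X$.

Now consider any $S\subseteq C$ containing $e$. The set $R\cap S$ is nonempty in every round. So a voter who ranks $S$ above all other candidates always has her favorite member of $R$ in $S$. As $\lambda(1)=1$ and $\lambda\ge0$,
$$N\,\mathrm{sol}(S)\le\sum_{c\in S\cap X}L(c)<qN\,|S\cap X|.$$
After $e$ is discarded, the committee therefore contains $|S\cap X|-1\ge\lfloor\mathrm{sol}(S)/q\rfloor$ members of $S$.

For an arbitrary $S$ there are two cases. If no member is ever discarded, then $S\subseteq W$ at the end. Otherwise, apply the preceding bound to the last iteration that discards a member of $S$. This proves $q$-PSC.

For (a), we may assume $\ell\le M$, because $Q(k,\ell)=1/M$ for all $\ell\ge M$. Take an optimal $\lambda$ in the definition of $Q(k,\ell)$, obtain $\alpha$ from Lemma 1, and take $\gamma=\min(1,q-\mu)/4$. The algorithm asks at most $mMN$ voters.

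For (b), fix a set $X$ of $M$ candidates, and let all voters rank the others below $X$ in a fixed order. Again we may assume $\ell\le M$. When $X$ is ranked uniformly at random, some $c\in X$ is omitted with probability at least $1/M$. Take $\nu$ from Lemma 3(a), and put $h=M\nu-1$. By Lemma 2 with $d=\ell$, the candidate $c$ is also omitted with probability at least $1/M$ under $D_{\{c\},h}$. In that profile $\mathrm{sol}(\{c\})=\nu(1)\ge q$, so omitting $c$ violates $q$-PSC. $\square$

It follows from the definition that $Q(k,2)=1/2$, and that $Q(k,\ell)=1/(k+1)$ exactly when $\ell>k$. For large committees, the quota approaches the following values.

| $\ell$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $\theta_\ell$ | 1/2 | 1/4 | 1/6 | 1/9 | 1/12 | 1/16 | 1/20 | 1/25 |

**Example 1.** Let $k=5$ and $\ell=3$. The vector $\alpha=(1,-\frac14,\frac16)$ gives $\lambda_\alpha(p)=(p-4)(p-5)/12$, whose average is $11/36$. The distribution with masses $\frac{11}{36},\frac{10}{36},\frac{15}{36}$ at positions $1,4,5$ has the same mean and variance as the uniform distribution on $[6]$. Hence $Q(5,3)=11/36$. The negative score is essential: $\alpha$ and $\lambda_\alpha$ have equal averages, so nonnegative vectors give $\mu\ge1/3$.

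We next determine how long ballots must be to approach the Droop quota with a given number of voters. Here the lower bound holds even for failure probability $1/3$.

**Theorem 6.** *There is an absolute constant $\beta_0$ with the following property. Let $2\le k<m$, $2^{-k}\le\varepsilon\le1/3$ and $n\ge(m/\varepsilon)^{\beta_0}$. The least $\ell$ for which some $(\ell,n)$-algorithm satisfies $\frac{1+\varepsilon}{k+1}$-PSC with probability at least $2/3$ on every profile is*
$$\Theta\left(\sqrt{k\ln(1/\varepsilon)}+\frac{k\ln(1/\varepsilon)}{\ln n}\right).$$

*Proof.* **Upper bound.** Apply Lemma 4 with $s=\lceil\log_4(2/\varepsilon)\rceil$, and put $\lambda(p)=G(p-1)$. Its degree is $d=O(\sqrt{k\ln(1/\varepsilon)})$, and
$$\|\lambda\|^2\le\mu\le(1+\varepsilon/2)/M.$$
Let $\ell=\lceil\max(2d,8d^2/\ln n)\rceil$. If this is at least $M$, use $\ell=M$, $\alpha=\lambda$ and $A=1$ instead. Otherwise, Lemma 1 gives $\alpha$ with
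$$\max_i\alpha_i^2\le\ell\|\alpha\|^2\le\ell\|\lambda\|^2e^{4d^2/\ell}\le2\sqrt n.$$
Run Algorithm 1 with $\gamma=\varepsilon/(8M)$ and $\delta=1/3$. Since $\mu+4\gamma\le(1+\varepsilon)/M$, it meets the required quota. It asks $O(mk^3\varepsilon^{-2}\sqrt n\log m)$ voters, which is at most $n$ if $\beta_0$ is large enough.

**Lower bound.** Put $d=\lceil\beta_1\sqrt{k\ln(1/\varepsilon)}\rceil$. No polynomial $\lambda$ of degree less than $d$ is within $\varepsilon$ of $\mathbf 1[p=1]$ on $[M]$, since otherwise $1-\lambda(1+x_1+\dots+x_k)$ would contradict (F2). By linear programming duality, there is $h$ orthogonal to all such polynomials with
$$\sum_p|h(p)|=2,\qquad h(1)\ge2\varepsilon.$$
As $\sum_p h(p)=0$, the positive values of $h$ sum to $1$ and the negative values sum to $-1$. Thus $\|h\|\le1$, and the density in Lemma 2 is nonnegative for every $Z$.

As before, put a fixed set $X$ of $M$ candidates above the others. Suppose that $X$ is ranked uniformly at random. The algorithm omits at least one member of $X$, and a random subset of size $\lceil M/2\rceil$ contains that member with probability at least $1/2$. So we can fix such a subset $Z$ with $\mathrm P_{\rm IC}(Z\not\subseteq W)\ge1/2$.

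Under $D_{Z,h}$, each $c\in Z$ is ranked first with probability
$$\frac1M\left(1+h(1)-(|Z|-1)\frac{h(1)}{M-1}\right)\ge\frac{1+h(1)/2}{M}\ge\frac{1+\varepsilon}M.$$
Success therefore requires $Z\subseteq W$.

If $\ell\le M/2$, Lemma 2 yields $n\ell s_d\ge1/6$. Hence $\ell>d$, and Lemma 1(c) gives $d^2/(4\ell)\le\ln(6n\ell)=O(\ln n)$. These are the two claimed bounds. If $\ell>M/2$, there is nothing to prove, because both terms in the statement are at most $k$. $\square$

For $k\ge3$, the choice $\varepsilon=1/k$ gives exactly the Hare quota, with ballot length $\Theta(\sqrt{k\log k}+k\log k/\log n)$. Reaching length $O(\sqrt{k\log k})$ thus requires $\exp(\Omega(\sqrt{k\log k}))$ voters. If $n$ is only polynomial in $k$, ballots of length $\Omega(k)$ are necessary.

### 3.3 Local Stability

PSC protects only groups that agree on a set of top candidates. Local stability also protects groups that merely agree on one improvement over the committee.

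Iterated rounding [18] fills some seats, removes the satisfied voters, and repeats. We cannot identify these voters, since they never see the whole committee. Instead, we give voters weights that short ballots can estimate without bias.

Call a function $F$ on rankings *$(r,A)$-observable* if some randomized procedure selects at most $r$ candidates, sees their order in $\sigma$, and outputs a number in $[-A,A]$ with expectation $F(\sigma)$, for every $\sigma$. Suppose that $F$ is $(r,A)$-observable and $F'$ is $(r',A')$-observable. Then:

- $FF'$ is $(r+r',AA')$-observable. Run both procedures independently on the same voter and multiply the outputs.
- $F\pm F'$ is $(\max(r,r'),A+A')$-observable. Choose one procedure with probability proportional to its bound, and divide its signed output by that probability.

**Lemma 7.** *If $F$ is $(r,1)$-observable and $f$ is a polynomial of degree $d\ge1$ with $|f|\le1$ on $[0,1]$, then $f(F)$ is $(rd,11^d)$-observable.*

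*Proof.* By Lagrange interpolation at $0,1/d,\dots,1$, the absolute values of the coefficients of $f$ sum to at most
$$\sum_{j=0}^d\frac{(2d)^d}{j!(d-j)!}=\frac{(4d)^d}{d!}\le11^d.$$
Apply the two rules above to the monomials. $\square$

A *$b$-block* is a sequence of $b$ candidates, possibly with repetitions. Let $\mathrm{top}_\sigma(B)$ be the best member of a block $B$. For a distribution $\pi$ over blocks, define
$$y_\sigma(a)=\mathrm P_{B'\sim\pi}\big(\mathrm{top}_\sigma(B')\succeq_\sigma a\big),\qquad z_\sigma(B)=\mathrm P_{B'\sim\pi}\big(\mathrm{top}_\sigma(B')\succ_\sigma\mathrm{top}_\sigma(B)\big).$$
Draw $B_1,\dots,B_K$ independently from $\pi$, and put $z^*_\sigma=\min_iz_\sigma(B_i)$. For every $\sigma$, transitivity gives
$$y_\sigma(a)\le z_\sigma^*\quad\text{whenever $a$ is preferred to all members of all the $B_i$.}\tag{1}$$
Each $z_\sigma(B_i)$ is stochastically dominated by a uniform variable on $[0,1]$. Hence
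$$\mathrm E_{B_1,\dots,B_K}\,z_\sigma^*\le\frac1{K+1}.\tag{2}$$

The next lemma computes a polynomial analogue of a stable lottery.

**Lemma 8.** *Let $f$ be a polynomial of degree $d\ge1$, and let $g$ be convex and nonincreasing, with $0\le g\le f\le1$ on $[0,1]$. Let $w$ be $(r,A')$-observable with values in $[0,1]$, where $A'\ge1$. Let $b\ge1$ and $\eta\in(0,1]$. Using ballots of length $r+bd+1$ and $O\big(m(11^dA'/\eta)^2\log(m/\eta)\big)$ voters, one can find a distribution $\pi$ over $b$-blocks such that, with probability at least $1-\eta$,*
$$\max_{a\in C}\mathrm E_\sigma\big[w(\sigma)g(y_\sigma(a))\big]\le V+\eta,\qquad\text{where }V=\mathrm E_\sigma[w]\int_0^1f\big(1-(1-x)^b\big)\,dx.$$
*In particular, the left-hand side has expectation at most $V+2\eta$.*

*Proof.* For a distribution $p$ on $C$ and an independent uniform $\xi\in[0,1]$, put
$$x_\sigma(a)=p(\{c:c\succ_\sigma a\})+\xi\,p(a),\qquad u^p(a)=\mathrm E_{\sigma,\xi}\Big[w(\sigma)f\big(1-(1-x_\sigma(a))^b\big)\Big].$$
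If $a$ is drawn from $p$, then $x_\sigma(a)$ is uniform for every $\sigma$. Thus $\langle p,u^p\rangle=V$ for every $p$.

Fix $\xi$, and draw $b$ candidates from $p$, each with its own uniform tag. Then $1-(1-x_\sigma(a))^b$ is the probability that some draw is preferred to $a$, or equals $a$ and has a tag below $\xi$. By Lemma 7, one voter provides an unbiased estimate of $u^p(a)$ bounded by $A=11^dA'$. All repetitions of this test share the candidate $a$, so her ballot has length at most $r+bd+1$.

Run Hedge for $N=\lceil18A^2\eta^{-2}\ln((m+1)/\eta)\rceil$ rounds. In round $i$, its gain vector is the estimate $\hat u_i$ of $u^{p_i}$ obtained from $m$ new voters. By (F4), with probability at least $1-\eta$, each of the $m+1$ sums
$$\sum_i\big(u^{p_i}(a)-\hat u_i(a)\big)\quad(a\in C),\qquad\sum_i\langle p_i,\hat u_i-u^{p_i}\rangle$$
is at most $\eta N/3$. The regret term in (F3) is also at most $\eta N/3$. Hence $\frac1N\sum_iu^{p_i}(a)\le V+\eta$ for every $a$.

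Let $\pi=\frac1N\sum_ip_i^{\otimes b}$, and let $y^i_\sigma(a)$ be the value of $y_\sigma(a)$ for the distribution $p_i^{\otimes b}$. In round $i$ we have $1-(1-x_\sigma(a))^b\le y^i_\sigma(a)$. Since $f\ge g$ and $g$ is nonincreasing, it follows that $u^{p_i}(a)\ge\mathrm E_\sigma[w(\sigma)g(y_\sigma^i(a))]$. Finally, $y_\sigma(a)$ is the average of the $y^i_\sigma(a)$, so convexity of $g$ completes the proof. $\square$

One application of this lemma gives the exact limit for large committees.

**Theorem 9.** *For every $\eta\in(0,1]$, some $(\ell,n)$-algorithm with $n=2^{O(\ell)}\eta^{-2}m\log(m/\eta)$ achieves, on every profile,*
$$\mathrm E\,\mathrm{dom}(W)\le\theta_\ell+\frac{2\ell^2}{k+1}+2\eta.$$
*Conversely, for every $n$, every $(\ell,n)$-algorithm has $\mathrm{dom}(W)\ge\theta_\ell$ with probability at least $1-k/m$ on some profile.*

*Proof.* Apply Lemma 8 with $w=1$, $r=0$, $b=1$, the polynomial $f$ of Lemma 3(b), and $g(y)=\max(0,1-2\ell^2y)$. The ballots have length $\ell$. Let $W$ consist of $k$ independent draws from $\pi$. By (1),
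$$\mathbf 1[a\succ_\sigma c\text{ for all }c\in W]\le g(y_\sigma(a))+2\ell^2z_\sigma^*.$$
The last term does not depend on $a$. Average over $\sigma$, maximize over $a$, and take expectations using Lemma 8 and (2).

For the converse, some candidate $c$ is omitted under IC with probability at least $1-k/m$. Lemma 3 gives a distribution $\nu$ on $[m]$ with $\nu(1)=Q(m-1,\ell)\ge\theta_\ell$. Apply Lemma 2 with $M=m$, $Z=\{c\}$, $h=m\nu-1$ and $d=\ell$. In the resulting profile, every committee omitting $c$ has domination at least $\nu(1)$. $\square$

**Corollary 10.** *With $\ell=3$ and $O(m\log m)$ voters, one can find a Condorcet winning set of size at most $40$ with probability at least $2/3$. With $\ell=2$, every algorithm returning $k$ candidates succeeds with probability at most $k/m$ on some profile.*

*Proof.* For $\ell=3$ we have $f(y)=(1-3y/2)^2$, so we may use $g(y)=\max(0,1-3y)$. Take $\eta=0.01$ and $k=40$. With probability at least $0.99$, we have $\mathrm{dom}(W)\le0.26+3\mathrm E_\sigma z^*_\sigma$. By (2) and Markov's inequality, the last term is at least $0.24$ with probability less than $0.31$. The second claim follows from Theorem 9, since $\theta_2=1/2$. $\square$

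Theorem 9 needs order $\ell^4$ seats to guarantee domination $O(1/\ell^2)$, and its number of voters is exponential in $\ell$. The next construction gives the right dependence on all the parameters.

**Proposition 11.** *There is an absolute constant $\beta\ge1$ with the following property. For all positive integers $t,b$, some algorithm selects at most $\beta t^2b$ candidates, uses ballots of length at most $\beta tb$, asks at most $(2^tb)^\beta m\ln m$ voters, and achieves $\mathrm E\,\mathrm{dom}(W)\le9/(t^2b)$ on every profile.*

Here we set $\mathrm{dom}(C)=0$.

*Proof.* **The polynomials.** The function $g_t(y)=(1-y)/(1+t^2y)^2$ is convex and nonincreasing on $[0,1]$. Its tangent at zero shows that $g_t(y)\ge1-3t^2y$. Define
$$P_t(y)=\frac{0.99}{1+t^2y}\left(1-\frac{T_{7t}(1-2y)}{T_{7t}(1+2/t^2)}\right),\qquad f_t(y)=(1-y)P_t(y)^2.$$
The bracket vanishes at $y=-1/t^2$, so $f_t$ is a polynomial of degree less than $14t$. Since $T_{7t}(1+2/t^2)\ge99$, we have $0.98\le(1+t^2y)P_t(y)\le1$ on $[0,1]$. Consequently,
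$$0.96\,g_t\le f_t\le g_t\quad\text{on }[0,1].\tag{3}$$
Substituting $y=1-(1-x)^b$ gives
$$\int_0^1f_t\big(1-(1-x)^b\big)\,dx\le\frac1b\int_0^1\frac{(1-y)^{1/b}}{(1+t^2y)^2}\,dy\le\frac1{t^2b}.\tag{4}$$

**The algorithm.** Let $J$ be the least positive integer with $8^J\ge t^2b$, and put $\eta=1/(Jt^2b)$. Start with $W=\emptyset$ and the weight function $w_0=1$. For $j=0,\dots,J-1$, put
$$t_j=\lceil t/2^j\rceil,\qquad b_j=\lceil b/2^j\rceil,\qquad K_j=100t_j^2,$$
and perform the following steps.

1. Apply Lemma 8 with $f_{t_j}$, $0.96g_{t_j}$, $w_j$, $b_j$ and $\eta$ to obtain $\pi_j$.
2. Draw $K_j$ blocks $B_i$ independently from $\pi_j$, and add their members to $W$. Write $y_{j,\sigma}$, $z_{j,\sigma}$ and $z^*_{j,\sigma}$ for the associated quantities.
3. For a ranking $\sigma$, order these blocks by their tops, breaking ties by index. Let $r_i(\sigma)$ be the number of blocks ahead of $B_i$. Take $G$ from Lemma 4 with $M=K_j$ and $s=3$, and define
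$$h_j(\sigma)=\frac{64}{65}\sum_{i=1}^{K_j}G(r_i(\sigma))\,f_{t_j}\big(z_{j,\sigma}(B_i)\big),\qquad w_{j+1}=w_j(1-h_j).$$

Step 3 asks no voters. It only specifies the weight that the next stage will estimate.

**Domination.** The numbers $r_i(\sigma)$ are a permutation of $0,\dots,K_j-1$. So the coefficients $\frac{64}{65}G(r_i(\sigma))$ are nonnegative and sum to at most one. The first block has coefficient $64/65$ and attains $z^*_{j,\sigma}$. By (3),
$$0.94\,g_{t_j}(z^*_{j,\sigma})\le h_j(\sigma)\le g_{t_j}(z^*_{j,\sigma})\le1.\tag{5}$$
In particular, all weights lie in $[0,1]$.

For every $\sigma$, by (2) and (5), the expectation of $h_j(\sigma)$ over the sampled blocks is at least $0.94(1-3t_j^2/K_j)>0.9$. The function $w_j$ is fixed before these blocks are drawn. It follows by induction that $\mathrm E\,\mathrm E_\sigma w_j\le10^{-j}$.

Suppose that a voter prefers $a$ to all of $W$. Then (1) and (5) give $h_j(\sigma)\le g_{t_j}(y_{j,\sigma}(a))$ for every $j$. The telescoping identity $1=w_J+\sum_{j<J}w_jh_j$ therefore implies
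$$\mathrm{dom}(W)\le\mathrm E_\sigma w_J+\sum_{j<J}\max_a\mathrm E_\sigma\big[w_j(\sigma)\,g_{t_j}(y_{j,\sigma}(a))\big].$$
Apply Lemma 8 to each stage, conditionally on the earlier stages. Using (4) and $t_j^2b_j\ge t^2b/8^j$, we obtain
$$\mathrm E\,\mathrm{dom}(W)\le10^{-J}+\frac1{0.96}\sum_{j<J}\left(\frac{(8/10)^j}{t^2b}+2\eta\right)\le\frac{1+7/0.96}{t^2b}\le\frac9{t^2b}.$$

**Resources.** Since $J=O(1+\log(tb))$, we have
$$\sum_jt_j\le2t+J,\qquad\sum_jt_jb_j=O(tb+J)=O(tb).$$
The number of selected candidates is at most $\sum_jK_jb_j=O(t^2b)$.

Both $r_i(\sigma)/K_j$ and $z_{j,\sigma}(B_i)$ are $(2b_j,1)$-observable. For the former, compare $B_i$ with a uniformly chosen sampled block. For the latter, compare it with a fresh block from $\pi_j$.

The polynomials $x\mapsto G(K_jx)$ and $f_{t_j}$ have degree $O(t_j)$ and are bounded by one on $[0,1]$. By Lemma 7 and the rules for sums and products, $1-h_j$ is $(O(t_jb_j),2^{O(t_j)})$-observable. Here the factor $K_j=100t_j^2$ is absorbed in $2^{O(t_j)}$.

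Every $w_j$ is thus $(O(tb),2^{O(t+J)})$-observable. Each of $2^{O(t+J)}$, $J$ and $1/\eta$ is at most $(2^tb)^{O(1)}$. Lemma 8 now gives the stated bounds on ballots and voters. $\square$

**Theorem 12.** *There is an absolute constant $\beta_0$ such that, for $m\ge2k$, $2\le\ell\le m$ and $n\ge m^{\beta_0}$,*
$$\inf_{(\ell,n)\text{-algorithms}}\ \ \sup_{\text{profiles}}\ \mathrm E\,\mathrm{dom}(W)=\Theta\left(\frac1k+\frac1{\ell^2}+\frac1{\ell\ln n}\right).$$

*Proof.* **Upper bound.** Take $\beta$ from Proposition 11, and let $\beta_0\ge6\beta$, so that $\ln n\ge2\beta$. If $\min(\sqrt k,\ell)<2\beta$, the trivial bound $\mathrm{dom}(W)\le1$ suffices. Otherwise,
$$t=\left\lfloor\frac{\min(\sqrt k,\ell,\ln n)}{2\beta}\right\rfloor,\qquad b=\left\lfloor\frac1\beta\min\Big(\frac k{t^2},\frac\ell t\Big)\right\rfloor$$
are positive integers. With these values, Proposition 11 uses at most $k$ seats, ballots of length at most $\ell$, and at most $\sqrt n\,m^{\beta+2}\le n$ voters. Since $\ell\sqrt k\ge\min(k,\ell^2)$,
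$$t^2b=\Omega(\min(k,\ell t))=\Omega\big(\min(k,\ell^2,\ell\ln n)\big).$$

**Lower bound.** Under IC, every committee has domination $1/(k+1)$. Theorem 9 gives the bound $\theta_\ell/2=\Omega(1/\ell^2)$. If $\ell>m/2$, then $\ell>k$, and the third term is $O(1/k)$. So assume $\ell\le m/2$.

Put $d=\lceil4\sqrt{\ell\ln n}\,\rceil$. Lemma 3 gives a distribution $\nu$ on $[m]$ with $\nu(1)\ge\theta_d$, such that $h=m\nu-1$ is orthogonal to all polynomials of degree less than $d$. We have $\|h\|\le\sqrt m$, and Lemma 1(c) gives $s_d\le n^{-4}$. Hence $n\ell s_d\|h\|\le1/4$.

Some candidate $c$ is omitted under IC with probability at least $1/2$. By Lemma 2, it is omitted under $D_{\{c\},h}$ with probability at least $1/4$. The expected domination on this profile is at least $\theta_d/4=\Omega(1/(\ell\ln n))$. $\square$

These results carry over to two neighboring models.

*Pairwise comparisons.* Theorem 12 also holds when $\ell$ counts adaptive pairwise comparisons per voter. Each elementary test in Proposition 11 compares the top of a block with a candidate or with the top of another block, so $O(tb)$ comparisons per voter suffice. Conversely, $\ell$ comparisons involve at most $2\ell$ candidates, and Lemma 2 allows interactive questioning.

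*Uniformly random ballots.* In [4], each voter receives a uniformly random $\ell$-element set. An adaptive algorithm can be simulated there by waiting for a voter whose set contains the requested one. The thresholds in Theorems 5 and 9 are therefore the same in that model. The expected number of voters grows by a factor of at most $\binom m\ell$.

## 4 Deterministic Approach (ℓ-Truncated Elections)

Suppose now that each voter reports her $\ell$ most preferred candidates. This reveals first choices directly, but it can conceal almost all agreement between voters.

**Proposition 13.** *Let $r=\lfloor m/(2\ell)\rfloor>k$. For every algorithm that sees only $\ell$-truncated ballots, with any number of voters:*

- *(a) On some profile, $\mathrm E\,\mathrm{dom}(W)\ge(1-2k/m)(1-k/r)$.*
- *(b) If $q\le1-k/r$, then on some profile it violates $q$-PSC with probability at least $1/\binom rk$.*

*Proof.* Split the voters into $r$ equal groups with disjoint top-$\ell$ lists. The distribution of $W$ does not depend on how these lists are completed. Every committee misses at least $r-k$ of the lists entirely.

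For (a), at least $m/2$ candidates appear in no list. One of them, $a$, is elected with probability at most $2k/m$. Put $a$ in position $\ell+1$ of every ranking. Whenever $a\notin W$, at least $r-k$ groups prefer $a$ to the whole committee.

For (b), some fixed collection of $r-k$ lists is missed with probability at least $1/\binom rk$. Let $S$ be their union, and let the corresponding groups rank $S$ above all other candidates. Then $\mathrm{sol}(S)\ge1-k/r\ge q$, so missing $S$ violates $q$-PSC. $\square$

## 5 Conclusion

A limit on ballot length acts as an electoral threshold. For rankings of subsets, the threshold for solid coalitions is exactly $Q(k,\ell)$, whatever the number of candidates. As $k$ and $m/k$ grow, PSC and local stability have the same limiting threshold, about $4/\ell^2$. For truncated ballots, both thresholds tend to one as candidates are added. In this worst-case sense, the randomized approach of [4] is far better suited to committee elections than the deterministic one.

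Two quantitative questions remain. Theorems 6 and 12 assume that $n$ exceeds a polynomial that we have not optimized, so the trade-offs for smaller electorates are open. It is also open whether $O_\varepsilon(\ell^2)$ seats suffice to bring the domination down to $(1+\varepsilon)\theta_\ell$.
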